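# How Long Can a Spurious Bubble Last? Sharp Duration Filters for the Recursive Dickey–Fuller Coefficient under Symmetric Shocks and Arbitrary Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Wells (2026) date a bubble when the recursive Dickey–Fuller coefficient statistic exceeds a slowly diverging threshold. Their proof that false alarms vanish requires cumulative variance to grow linearly. In their applications they also ask the exceedance to last two months. We determine when such a duration filter can replace the restrictions on volatility. For the regression with an intercept and no lags, let the threshold satisfy $x\to\infty$ and $x\log x=o(n)$, and require an unbroken exceedance over $d$ periods. Over all conditionally symmetric shocks with arbitrary volatility, the largest false-alarm probability vanishes if and only if
$$\lambda xd/n-\log x+\log\log x\to\infty,\qquad \lambda=4\log 2 .$$
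For conditionally Gaussian shocks the same criterion holds with an explicitly defined $\lambda\approx3.3$. Sufficiency follows from a finite-sample inequality, and necessity from a double-or-nothing martingale. Three Gaussian examples mark further limits. Deterministic volatility already forces a filter of the same order. Forgiving interruptions of $\lceil3\log x\rceil$ periods destroys the guarantee. For the $t$-statistic with thresholds $o(\sqrt{\log n})$, every filter of length $o(n)$ fails.

## 1 Introduction

Recursive right-tailed unit root tests are the standard tool for dating asset price bubbles (Phillips et al., 2011, 2015). Their known weakness is that changing volatility can produce an alarm when there is no bubble. Harvey et al. (2016) show this for permanent variance shifts, and Monschang and Wilfling (2021) find size distortions under leverage effects. Existing remedies recalibrate or replace the statistic. They include the wild bootstrap (Harvey et al., 2016), high-frequency devolatization (Boswijk et al., 2024) and sign tests (Campbell and Dufour, 1995; Harvey et al., 2020).

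Sarkar and Wells (2026), henceforth SW, keep the recursive coefficient statistic, which they call SV-ADF, and compare it with the threshold $\log(\tau)/10$ at date $\tau$. Their Theorem 4.1 shows that false alarms vanish under persistent stochastic volatility. Its assumptions make cumulative variance asymptotically linear in time, so they exclude a permanent variance shift or a dominant spike.

The empirical rule of SW has one more ingredient, which their theory does not use. The statistic must stay above the threshold for two months, apart from a brief consolidation. Minimum durations of order $\log n$ have been customary since Phillips et al. (2011, 2015), and Astill et al. (2018) compare runs of exceedances with those in a training sample. We know of no result that says how much protection against volatility a given duration provides.

This paper asks how far the false-alarm theorem of SW extends once the filter is taken into account. With conditionally symmetric shocks, every restriction on volatility can be dropped, provided that the filter exceeds a critical length. We find that length to second order.

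### 1.1 Our Contributions

All results concern the forward recursive regression with an intercept and no lagged differences, which is the case treated in the proofs of SW.

First, we bound the probability that the coefficient statistic stays above $x$ from date $s$ to date $t$ (Theorem 3.2). For conditionally symmetric shocks and $1\ll x\ll s$, the bound is roughly $4(s/t)^{4x\log 2}$. It holds in finite samples, with no moment conditions and no restriction on volatility.

Second, we prove a matching lower bound (Theorem 4.1). If $x\to\infty$ and $x\log x=o(n)$, the critical filter length is
$$d^*=\frac{n}{\lambda x}\,(\log x-\log\log x),\tag{1}$$
and the worst-case false-alarm probability falls from one to zero within a window of order $n/x$ around it. We identify $\lambda$ both for symmetric shocks and for the Gaussian shocks assumed by SW. With suitable tuning, the filtered rule still dates a true bubble consistently under Gaussian shocks and a wide class of exogenous volatility processes (Theorem 4.2).

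Third, we give three Gaussian examples (Theorem 4.3). They show that the order in (1) is needed even for deterministic volatility, that short interruptions cannot be forgiven, and that the $t$-statistic with slowly growing thresholds has no such guarantee.

The closest inequalities are those of de la Peña (1999) for conditionally symmetric martingales and of Bercu and Touati (2008). The latter bound the autoregressive estimator at a single date under i.i.d. Gaussian errors. We borrow their device of averaging over the sign of a shock, but use a different supermartingale, which tracks a whole run. Certifying a strategy by a supermartingale goes back to Dubins and Savage (1965). Our extremal process resembles the grow-or-burst bubble of Blanchard and Watson (1982), and (1) is a worst-case analogue of the longest-run law of Erdős and Rényi (1970).

Section 2 sets out the model. Section 3 gives the finite-sample bound, and Section 4 the sharp criterion and the examples. Section 5 discusses calibration, and Section 6 concludes. Proofs are in the Appendix.

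### 1.2 Mathematical Notations

We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, and $\bar\Phi=1-\Phi$. The expression $\mathbb E[Y;A]$ means $\mathbb E[Y\mathbf 1_A]$. Logarithms are natural, and intervals of dates contain integers only. "With high probability" means with probability tending to one. We often drop the index $n$ from $x_n$ and $d_n$.

## 2 Filtered Date-Stamping under Arbitrary Volatility

We observe $X_0,\dots,X_n$ and set $u_t=X_t-X_{t-1}$. For $\tau\ge2$ define
$$\bar X_\tau=\frac1\tau\sum_{j=1}^\tau X_{j-1},\qquad M_\tau=\sum_{j=1}^\tau(X_{j-1}-\bar X_\tau)u_j,\qquad S_\tau=\sum_{j=1}^\tau(X_{j-1}-\bar X_\tau)^2 .$$
If $\hat\delta_\tau$ is the least squares root, the coefficient statistic of SW is
$$T_\tau=\tau(\hat\delta_\tau-1)=\tau M_\tau/S_\tau ,$$
with $T_\tau=0$ when $S_\tau=0$. Given a threshold $x>1/4$, call date $\tau$ *active* if $T_\tau>x$.

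Fix $r_0\in(0,1)$ and let $\tau_0=\lfloor nr_0\rfloor\ge2$. For a filter length $d$, the origination estimate is
$$\hat\tau_e=\min\{s\in[\tau_0,n-d]:\ \text{all dates in }[s,s+d]\text{ are active}\},\tag{2}$$
with $\hat\tau_e=\infty$ if there is no such $s$.

We consider two versions of the unit root null. In both, $X$ is adapted to a filtration $(\mathcal F_t)$ and $X_0$ is arbitrary.

**Assumption S.** Given $\mathcal F_{t-1}$, the law of $u_t$ is symmetric about zero.

**Assumption G.** We have $u_t=\sigma_t\varepsilon_t$, where $\sigma_t\ge0$ is $\mathcal F_{t-1}$-measurable and $\varepsilon_t$ is standard normal given $\mathcal F_{t-1}$.

Assumption G implies Assumption S. It allows variance breaks, explosive GARCH, and any dependence of volatility on past returns. It also covers every volatility process independent of $(\varepsilon_t)$, by placing its path in $\mathcal F_0$. The worst-case false-alarm probability is
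$$R_n(x,d)=\sup\mathbb P(\hat\tau_e<\infty),$$
where the supremum is over all processes satisfying the assumption in force.

Let $g(\xi)=\xi/(1+\xi)^2$, whose maximum is $g(1)=1/4$. We set $\lambda=\lambda_S=4\log2$ under Assumption S. Under Assumption G we set $\lambda=\lambda_G$, the unique solution of
$$\Psi(\lambda):=\sup_{v>0}\mathbb E\big[e^{\lambda g(vZ)};Z>0\big]=1 .\tag{3}$$
Appendix A.2 proves that $4\log2<\lambda_G<15/4$. Quadrature gives $\lambda_G\approx3.3$, a value that no proof uses.

**Remark 1.** Some restriction on the shape of the shocks is unavoidable. A mean-zero two-point shock can take any prescribed value with probability $1-n^{-2}$. A general martingale can therefore follow any explosive path with probability at least $1-1/n$.

## 3 Duration of a Spurious Bubble

Although the statistic depends on the whole past, its margin over the threshold follows an almost one-dimensional recursion. Put
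$$D_\tau=X_\tau-\bar X_\tau,\qquad N_\tau=M_\tau-\frac{x}{\tau}S_\tau,\qquad f(y,\xi)=\frac{y+\xi}{(1+\xi)^2}.$$
When $D_\tau\ne0$, also put
$$y_\tau=\frac{N_\tau}{D_\tau^2},\qquad G_\tau=\frac{\tau}{\tau+1}D_\tau,\qquad \xi_{\tau+1}=\frac{u_{\tau+1}}{G_\tau}.$$

**Lemma 3.1.** *The following statements hold for every path and every $\tau\ge2$.*

1. *Date $\tau$ is active if and only if $D_\tau\neq0$ and $y_\tau>0$. Whenever $y_\tau$ is defined, $y_\tau\le1/2$.*
2. *If $D_\tau\ne0$, then $D_{\tau+1}=G_\tau(1+\xi_{\tau+1})$, and there is a function $\hat y_\tau$ of $X_0,\dots,X_\tau$ such that date $\tau+1$ is active if and only if $\hat y_\tau+\xi_{\tau+1}>0$. In that case $y_{\tau+1}=f(\hat y_\tau,\xi_{\tau+1})$.*
3. *We have $\hat y_\tau\le y_\tau-(x-\frac14)/\tau$. If date $\tau$ is active, also $\hat y_\tau\ge y_\tau-(x+3)/\tau$.*

The lemma explains the constant $4\log 2$. Time erodes the margin by about $x/\tau$ per date. Once the margin is exhausted, a shock in the right direction restores it to at most $1/4$, and a shock in the wrong direction ends the run. The best bet is $\xi=\pm1$, which doubles the deviation from the running mean or wipes it out. It buys $\tau/(4x)$ dates with probability one half. The next theorem shows that no volatility process achieves a better exponential rate.

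**Theorem 3.2.** *Let Assumption S or G hold, with the corresponding $\lambda$. Let $x>1/4$ and put $\lambda(s)=\lambda/\{1+\lambda x/(s\log2)\}$.*

1. *For all integers $2\le s\le t$,*
$$\mathbb P\big(T_\tau>x\text{ for all }\tau\in[s,t]\big)\le e^{\lambda/2}\Big(\frac st\Big)^{\lambda(s)(x-1/4)}.\tag{4}$$
2. *If $d>\lceil n/x\rceil$ and $w=\lambda(\tau_0)(x-\frac14)(d-\lceil n/x\rceil)/n$, then*
$$R_n(x,d)\le e^{\lambda/2}\,(1+x/w)\,e^{-w}.\tag{5}$$

Under Assumption S, the constants are $e^{\lambda/2}=4$ and $\lambda(s)=4\log2/(1+4x/s)$.

## 4 Date-Stamping with a Duration Filter

We now consider thresholds with
$$x_n\to\infty,\qquad x_n\log x_n=o(n).\tag{6}$$
This includes every threshold rate that Theorem 4.3 of SW permits for the coefficient statistic. The distance of the filter from the critical length (1) is measured by
$$a_n=\frac{\lambda x_nd_n}{n}-\log x_n+\log\log x_n .$$

**Theorem 4.1.** *Let Assumption S or G hold, with the corresponding $\lambda$, and assume (6). If $a_n\to a\in\mathbb R$, then*
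$$1-\exp(-c_1e^{-a})\le\liminf_n R_n(x_n,d_n)\le\limsup_nR_n(x_n,d_n)\le c_2e^{-a},$$
*where $c_1=e^{-1-5\lambda/4}/12$ and $c_2=e^{3\lambda/2}$. Consequently, for any sequence $d_n$,*
$$R_n(x_n,d_n)\to0\quad\text{if and only if}\quad a_n\to+\infty,$$
*and $R_n(x_n,d_n)\to1$ if $a_n\to-\infty$.*

**Remark 2.** The theorem also covers date-dependent thresholds that stay within a fixed distance of $x_n$ on $[\tau_0,n]$. The alarm event then lies between the events for two constant thresholds, and a bounded $a_n$ changes by $o(1)$. For the SW threshold $\log(\tau)/10$, the critical length is therefore
$$d^*\sim\frac{10}{\lambda}\,\frac{n\log\log n}{\log n}.$$
A vanishing fraction of the sample is enough. A filter of order $\log n$, however, gives $R_n\to1$ for every threshold satisfying (6).

The filter does not prevent consistent dating. Consider the bubble model of SW,
$$X_t=X_{t-1}+\frac{c}{n^\alpha}X_{t-1}\mathbf 1\{\tau_e\le t\le\tau_f\}+\sigma_t\varepsilon_t,\qquad X_0=0,\tag{7}$$
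where $c>0$, $\alpha\in(0,1)$, $\tau_e=\lfloor nr_e\rfloor$, $\tau_f=\lfloor nr_f\rfloor$ and $r_0<r_e<r_f\le1$.

**Theorem 4.2.** *In model (7), let $(\varepsilon_t)$ be i.i.d. standard normal and independent of the positive process $(\sigma_t)$. Suppose that*
$$\log\frac{\sum_{t\le n}\sigma_t^2}{\sum_{t<\tau_e}\sigma_t^2}=o_p(n^{1-\alpha}).\tag{8}$$
*If $x_n\to\infty$, $x_n=o(n^{1-\alpha})$, $d_n=o(n)$ and $a_n\to\infty$ with $\lambda=\lambda_G$, then $\hat\tau_e/n\to r_e$ in probability.*

**Remark 3.** Assumptions 1 and 2 of SW force the ratio in (8) to converge to $1/r_e$, whereas (8) allows it to grow faster than any power of $n$. The cost is that an alarm is confirmed only $d_n$ periods after its date. With $x_n=o(n^{1-\alpha})$, Theorem 4.1 shows that uniform protection requires a wait of at least $(1-\alpha-o(1))\,n^\alpha\log n/\lambda$.

### 4.1 Limits of the Filter

Let $T^*_\tau=M_\tau/(\hat\sigma_\tau\sqrt{S_\tau})$ be the $t$-statistic, where $\hat\sigma^2_\tau$ is the mean squared residual. We read it as $+\infty$ if $\hat\sigma_\tau=0<M_\tau$.

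**Theorem 4.3.** *In each of the following cases there is a sequence of processes satisfying Assumption G for which the stated event has probability tending to one.*

1. *(Deterministic volatility.) Assume (6) and $d_n\le n\log x_n/(400x_n)$. The volatility is nonrandom, and $\hat\tau_e<\infty$.*
2. *(Interruptions.) Assume (6). All but at most $Cx_n$ dates in $[\tau_0,n]$ are active, where $C$ depends only on $r_0$. No more than $\lceil3\log x_n\rceil$ consecutive dates in that range are inactive.*
3. *(The $t$-statistic.) Let $x_n>0$ satisfy $x_n^2(d_n+\log n)=o(n\log n)$, and let $d_n\le\rho n$ for a fixed $\rho<\min(\frac12,1-r_0)$. Rule (2), with $T^*_\tau$ in place of $T_\tau$, raises an alarm.*

**Remark 4.** At the SW threshold, part 2 gives a martingale that signals a bubble on all but $O(\log n)$ monitored dates, with interruptions of length $O(\log\log n)$. A rule that forgives such consolidations has worst-case size tending to one, however long its filter.

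Part 3 applies to every threshold $o(\sqrt{\log n})$, including the usual choices of order $\log\log n$. If $r_0\le1/2$, such a $t$-test is not protected even by a filter covering 49% of the sample. This gives a new reason for the preference of SW for the coefficient statistic.

**Remark 5.** Our constructions set $\sigma_t=0$ on some dates, but only for convenience. In each of them, $\sigma_t$ is a function of past $\varepsilon$'s. Replace that function by $\min(\sigma_t+\epsilon,1/\epsilon)$. For fixed $n$, the path converges pointwise as $\epsilon\to0$. The events we establish are open sets of paths, so Fatou's lemma preserves the lower bounds. They therefore hold for square-integrable martingales with strictly positive volatility.

## 5 Threshold and Duration Selection Insights

SW use about $n=1000$ daily observations. Their threshold is then below $0.7$, and two months correspond to $d\approx42$. These values give little protection against a single spike.

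To see this, take Gaussian shocks and $\tau_0\le500$. Let the volatility equal $A$ on dates $s-1$ and $s$, where $500\le s\le958$, and hold it fixed elsewhere. As $A\to\infty$, the other shocks become negligible. Write $Y=u_{s-1}+u_s$ and $\xi=u_s/u_{s-1}$, and suppose that $\xi\in[\frac12,2]$, so that $g(\xi)\ge2/9$. At date $\tau=s+j$ the limiting path has
$$M_\tau\ge Y^2\{g(\xi)-(j+1)/\tau\},\qquad S_\tau\le(j+1)Y^2 .$$
Hence $T_\tau\ge\frac29\cdot\frac{500}{43}-1>1.5$ for all $j\le42$.

One sufficiently large two-day spike therefore produces a two-month bubble with probability above $0.2$, because $(\arctan2-\arctan\frac12)/\pi>0.204$. Eleven such spikes, 44 days apart and of rapidly increasing size, raise the probability above $0.9$. These processes lie outside the assumptions of SW and do not contradict their theorems.

In the other direction, (4) and (5) give guarantees that need no simulation. For example, under Assumption S the probability that $T_\tau>20$ throughout dates 900 to 1000 is at most $0.021$. At this sample size, only strong or long episodes can be certified in this way.

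## 6 Conclusion

With conditionally symmetric shocks, a duration filter can take the place of all volatility assumptions for the recursive coefficient statistic. For thresholds satisfying (6), it does so exactly when its length exceeds (1) by a diverging multiple of $n/x$. Gaussian shocks improve only the constant.

Our lower bounds concern this family of rules, and they use volatility that varies over many orders of magnitude. They do not restrict other procedures, such as sign tests. Three questions remain open: the sharp constant for exogenous Gaussian volatility, the effect of lag augmentation, and the corresponding criterion for the backward supremum statistic.

## A. Appendix

### A.1 Proof of Lemma 3.1

Let $B_\tau=X_0-\bar X_\tau$ and $V_\tau=\sum_{j\le\tau}u_j^2$. Summing the increments of $(X_j-\bar X_\tau)^2$ gives $2M_\tau=D_\tau^2-B_\tau^2-V_\tau$. Hence
$$2N_\tau=D_\tau^2-W_\tau,\qquad W_\tau:=B_\tau^2+V_\tau+2xS_\tau/\tau\ge0 .$$
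Date $\tau$ is active if and only if $N_\tau>0$. This proves part 1.

The updating formulas for a sample mean and variance give
$$D_{\tau+1}=G_\tau+u_{\tau+1},\qquad B_{\tau+1}=B_\tau-\frac{D_\tau}{\tau+1},\qquad S_{\tau+1}=S_\tau+\frac{\tau}{\tau+1}D_\tau^2 .$$
Thus $W^\circ=W_{\tau+1}-u_{\tau+1}^2$ depends only on $X_0,\dots,X_\tau$. Define $\hat y_\tau=\frac12(1-W^\circ/G_\tau^2)$. Then $N_{\tau+1}=G_\tau^2(\hat y_\tau+\xi_{\tau+1})$, which proves part 2.

For part 3, put $b=B_\tau/D_\tau$, $p=V_\tau/D_\tau^2$ and $q=2xS_\tau/(\tau D_\tau^2)$. Then $1-2y_\tau=b^2+p+q$ and
$$1-2\hat y_\tau=\Big(b-\frac{1-b}\tau\Big)^2+p\Big(1+\frac1\tau\Big)^2+q\Big(1+\frac1\tau\Big)+\frac{2x}\tau .$$
Subtracting,
$$2(y_\tau-\hat y_\tau)=\frac{2x}\tau-\frac{2b(1-b)}\tau+\frac{(1-b)^2}{\tau^2}+p\Big(\frac2\tau+\frac1{\tau^2}\Big)+\frac q\tau .$$
Since $b(1-b)\le1/4$, this is at least $(2x-\frac12)/\tau$. At an active date, $|b|<1$ and $p+q\le1-b^2$. The expression is then at most
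$$\frac{2x}\tau+2(1-b)\Big(\frac1\tau+\frac1{\tau^2}\Big)\le\frac{2x+6}\tau .\qquad∎$$

### A.2 A One-Step Inequality

We first locate $\lambda_G$. For $\lambda>0$, the expectation in (3) is continuous in $v$, exceeds $1/2$, and tends to $1/2$ as $v\to0$ or $v\to\infty$. The supremum is therefore attained. Since $0<g\le1/4$ on $(0,\infty)$, with equality only at $1$, the function $\Psi$ is continuous and strictly increasing, and $\Psi(4\log2)<1$.

On the nested intervals $[\frac15,5]$, $[\frac13,3]$ and $[\frac12,2]$, the function $g$ is at least $\frac5{36}$, $\frac3{16}$ and $\frac29$. So $e^{15g/4}$ is at least $1.68$, $2.02$ and $2.30$ there. The variable $\frac32|Z|$ falls in these intervals with probabilities at least $0.89$, $0.77$ and $0.55$. Therefore
$$2\Psi(15/4)\ge1+0.89(0.68)+0.77(0.34)+0.55(0.28)>2 .$$
This proves $4\log2<\lambda_G<15/4$.

**Lemma A.1.** *Let $\xi$ be symmetric and $\lambda=\lambda_S$, or let $\xi$ be centered Gaussian and $\lambda=\lambda_G$. For every $y\in[0,\frac12]$,*
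$$\mathbb E\big[e^{\lambda f(y,\xi)};\ y+\xi>0\big]\le e^{\lambda y}.$$

*Proof.* Put $z=1-2y$ and
$$K(\xi)=\lambda\{f(y,\xi)-y\}=\lambda\,\frac{z\xi-y\xi^2}{(1+\xi)^2}.$$
We must show that $F(y):=\mathbb E[e^{K(\xi)};\xi>-y]\le1$.

*Step 1: a tangent bound.* We claim that, because $\lambda\le4$,
$$e^{K(\xi)}\le1+\lambda z\xi\qquad\text{for }\xi>-y.\tag{A.1}$$
Let $b=\lambda z\xi$, so that $K\le b/(1+\xi)^2$. If $\xi\ge0$, then $(1+\xi)^2\ge1+b/2$, and so $K\le b/(1+b/2)\le\log(1+b)$. If $\xi=-a$ with $0<a<y$, then $z\le1-2a$, and
$$1+b\ge1-4a+8a^2\ge(1-a)^4 .$$
Since $-1<b\le0$, it follows that $K\le b/\sqrt{1+b}\le\log(1+b)$. This proves (A.1).

*Step 2: symmetric shocks.* Condition on $|\xi|=a$. If $a<y$, averaging (A.1) over the two signs gives at most one. If $a\ge y$, only the positive sign can contribute. Its contribution is at most $\frac12e^{\lambda g(a)}\le\frac12e^{\lambda/4}$, which equals one for $\lambda=\lambda_S$.

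*Step 3: Gaussian shocks with $y\ge0.1$.* For $a\ge0$, the inequality of arithmetic and geometric means gives $f(y,a)\le1/\{4(1-y)\}$. The convex function $1/\{4(1-y)\}-y$ equals $8/45$ at $y=0.1$ and zero at $y=1/2$. Hence $K(a)\le\frac{15}4\cdot\frac8{45}<\log2$, and the argument of Step 2 applies.

*Step 4: Gaussian shocks with $y\le0.1$.* Let $\xi=vZ$ with $v>0$, since the case $v=0$ is trivial. The function $F$ is continuously differentiable on $[0,0.1]$, and $F(0)\le1$ by (3). It therefore suffices to show that $F(y)>1$ implies $F'(y)<0$.

Suppose that $F(y)>1$. Put $q=y/v$, and let
$$m(q)=\frac{\bar\Phi(q)}{\phi(q)}=\int_0^\infty e^{-qr-r^2/2}\,dr .$$
The function $m$ decreases and $qm(q)$ increases. Jensen's inequality gives $m(q)\ge\sqrt{\pi/2}\,e^{-q}$.

By (A.1), $F(y)\le\Phi(q)+\lambda zv\phi(q)$. Thus
$$m(q)<\lambda zv.\tag{A.2}$$
It follows that $qm(q)<\lambda zy\le0.3$. Since $m(0.3)=1.0018\ldots>1$, we obtain $q<0.3$, then $m(q)>1$, and then $q<\lambda y$.

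Let $h(\xi)=1-(1+\xi)^{-2}$. Differentiation gives
$$F'(y)=e^{-\lambda y}\phi(q)/v-\lambda\,\mathbb E[he^K;\xi>-y].$$
Now $K=\lambda(g-yh)$ and $g\le h/2$, so $\lambda h\ge2K/z$. Jensen's inequality for $r\mapsto r\log r$ gives
$$\mathbb E[Ke^K;\xi>-y]\ge F\log\{F/\Phi(q)\}\ge-\log\Phi(q)\ge1.25\,\bar\Phi(q).$$
The last step uses $\bar\Phi(q)>0.38$ and the fact that $-\log(1-p)/p$ increases in $p$. Combining these bounds with (A.2),
$$F'(y)<\frac{\phi(q)}{z\,m(q)}\Big\{\lambda z^2e^{-\lambda y}-2.5\,m(q)^2\Big\}.$$
Because $z^2\le e^{-4y}\le e^{-\lambda y}$ and $q<\lambda y$, the first term in braces is at most $3.75e^{-2q}$. The second is at least $2.5(\pi/2)e^{-2q}>3.9e^{-2q}$. Hence $F'(y)<0$. ∎

### A.3 Proof of Theorem 3.2

Let $\kappa=\lambda(s)/\lambda$, so that $(1-\kappa)\log2=\lambda(s)x/s$. We claim that, for $\xi$ as in Lemma A.1,
$$\mathbb E\big[e^{\lambda(s)f(y,\xi)};y+\xi>0\big]\le e^{\lambda(s)y}\qquad\text{for }-x/s\le y\le\tfrac12 .\tag{A.3}$$
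By Hölder's inequality, the left side is at most
$$\mathbb E\big[e^{\lambda f(y,\xi)};y+\xi>0\big]^\kappa\ \mathbb P(y+\xi>0)^{1-\kappa}.$$
For $y\ge0$, Lemma A.1 gives (A.3). For $y<0$, the first factor is at most one, by monotonicity in $y$ and Lemma A.1 at zero. The second is at most $2^{-(1-\kappa)}=e^{-\lambda(s)x/s}$. This proves the claim.

Set $Y_\tau=e^{\lambda(s)y_\tau}$ if all dates in $[s,\tau]$ are active, and $Y_\tau=0$ otherwise. On $\{Y_\tau>0\}$, Lemma 3.1 gives
$$\hat y_\tau\le y_\tau-(x-\tfrac14)/\tau\in[-x/s,\tfrac12].$$
The left side of (A.3) increases in $y$. Given $\mathcal F_\tau$, the variable $\xi_{\tau+1}$ is symmetric, and under Assumption G it is Gaussian. Therefore
$$\mathbb E[Y_{\tau+1}\mid\mathcal F_\tau]\le Y_\tau\, e^{-\lambda(s)(x-1/4)/\tau}.$$
We have $Y_s\le e^{\lambda/2}$, and $Y_t\ge1$ on the event in (4). Since $\sum_{\tau=s}^{t-1}1/\tau\ge\log(t/s)$, part 1 follows.

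For part 2, put $h=\lceil n/x\rceil$ and $t_j=n-jh$. Every interval $[s,s+d]\subset[\tau_0,n]$ contains an interval $[t_j-d+h,\,t_j]$ with $j\ge0$. Use $\log\{t/(t-\ell)\}\ge\ell/t$ and $n/t_j\ge1+j/x$ in (4). The probability that the $j$th such interval is active throughout is then at most $e^{\lambda/2}e^{-w(1+j/x)}$. Summing over $j$, and using $1/(1-e^{-r})\le1+1/r$, gives (5). ∎

### A.4 Proof of Theorem 4.1

Suppose that $a_n\to a$, so that $d\sim n\log x/(\lambda x)$. By (6), the quantity $w$ in (5) satisfies
$$w=\log x-\log\log x+a-\lambda+o(1).$$
The upper bound follows. For the lower bound we construct a volatility process.

*Step 1: the process.* Under Assumption S, let the $\varepsilon_t$ be independent fair signs and put $v_*=1$. Under Assumption G, let them be i.i.d. standard normal and let $v_*$ attain the supremum in (3). In both cases, $\xi=v_*\varepsilon_1$ satisfies
$$\mathbb E[e^{\lambda g(\xi)};\xi>0]=1.\tag{A.4}$$
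Let $n_0=n-d-\lfloor n/\log x\rfloor$, which exceeds $\tau_0$ for large $n$. Set $X_0=0$ and $u_t=\sigma_t\varepsilon_t$, with $\sigma_t=0$ for $t\le n_0$. For all $\tau\ge n_0$, including dates after $n$, choose the next volatility as follows.

| State at date $\tau$ | Action | $\sigma_{\tau+1}$ |
|---|---|---|
| $D_\tau=0$ | seed | $1$ |
| inactive, $D_\tau\ne0$ | restart | $3(1-\hat y_\tau)\lvert G_\tau\rvert$ |
| active, $\hat y_\tau>0$ | wait | $0$ |
| active, $\hat y_\tau\le0$ | push | $v_*\lvert G_\tau\rvert$ |

A seed gives $0<D_{\tau+1}^2\le V_{\tau+1}$, so a restart follows it. At a restart, $\hat y_\tau\le0$, and the next date is active with probability at least $\mathbb P(\varepsilon_1>\frac13)\ge\frac13$. A wait gives $y_{\tau+1}=\hat y_\tau>0$.

A *trial* begins with a restart and ends at the next inactive date. It *succeeds* if it contains $d+1$ active dates. Call restarts and pushes *moves*. The signed shocks $\operatorname{sign}(G_\tau)\varepsilon_{\tau+1}$ at successive moves are i.i.d. copies of $\varepsilon_1$, and a negative one ends the trial. Every spell of waits is finite because $\sum1/\tau=\infty$. Hence every trial ends almost surely.

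*Step 2: the chance that a trial succeeds.* Put $\eta=(x+3)/n_0$. At a push, Lemma 3.1 gives $\hat y_\tau\ge-\eta$. If the push ratio $\xi=\xi_{\tau+1}$ satisfies $g(\xi)>\eta$, then $y_{\tau+1}\ge g(\xi)-\eta>0$. The margin then falls by at most $\eta$ per date. The push therefore yields at least $g(\xi)/\eta-1$ active dates, up to and including the date of the next push.

Let $\xi_1,\xi_2,\dots$ be the push ratios of the trial, extended to an infinite i.i.d. sequence. Put
$$L=\eta(d+1)+1,\qquad \nu=\min\Big\{k:\sum_{i\le k}g(\xi_i)\ge L\Big\}.$$
Let $\mathcal E$ be the event that $\nu\le1/\eta$, and that $\xi_i>0$ and $g(\xi_i)>\eta$ for all $i\le\nu$. If the restart leads to an active date and $\mathcal E$ occurs, the trial has at least $L/\eta-\nu\ge d+1$ active dates.

By (A.4), exponential tilting by $e^{\lambda g(\xi)}\mathbf 1\{\xi>0\}$ defines a probability law. Let $\mathbb Q$ make the $\xi_i$ i.i.d. with this law. Wald's identity gives
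$$\mathbb E_{\mathbb Q}\nu\le\frac{L+1/4}{\mathbb E_{\mathbb Q}g(\xi_1)}=O(\log x).$$
For $\xi>0$, the inequality $g(\xi)\le\eta$ forces $\xi\le4\eta$ or $\xi\ge1/(4\eta)$. Thus $\mathbb Q(g(\xi_1)\le\eta)=O(\eta)$. By Markov's inequality, a union bound and (6),
$$\mathbb Q(\mathcal E^c)\le\{\eta+\mathbb Q(g(\xi_1)\le\eta)\}\,\mathbb E_{\mathbb Q}\nu=O(\eta\log x)\to0 .$$
Changing the measure back gives
$$\mathbb P(\mathcal E)=\mathbb E_{\mathbb Q}\big[e^{-\lambda\sum_{i\le\nu}g(\xi_i)};\mathcal E\big]\ge(1-o(1))\,e^{-\lambda(L+1/4)}.$$
Since $n/n_0=1+(1+o(1))/\log x$, we have
$$\lambda\eta(d+1)=\log x-\log\log x+a+1+o(1).$$
Whatever its past, each trial therefore succeeds with conditional probability at least
$$p_n=(1-o(1))\,\tfrac13\,e^{-1-5\lambda/4}\,e^{-a}\,\frac{\log x}x .$$

*Step 3: the number of trials.* Before date $n$, each wait lowers the margin by at least $(x-\frac14)/n$, and the margin never exceeds $1/2$. For large $n$, successive moves are therefore at most $n/x$ dates apart.

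Let $J=\lfloor x/(4\log x)\rfloor$. With high probability, at least $J$ of the first $3J$ moves have a negative signed shock. The first $J$ trials then begin by date $n_0+1+3Jn/x<n-d$, so a success in any of them raises an alarm. Hence
$$R_n(x,d)\ge1-(1-p_n)^J-o(1)\to1-\exp(-c_1e^{-a}).$$

Finally, $R_n(x,d)$ decreases in $d$. Since $x/n\to0$, every real $a$ is the limit of $a_n$ for some integer sequence $d_n$. Comparison with these sequences, along subsequences where necessary, proves the remaining statements. ∎

### A.5 Proof of Theorem 4.2

Before $\tau_e$, the process coincides with $\sum_{j\le t}\sigma_j\varepsilon_j$, which satisfies Assumption G. Theorem 4.1 therefore gives $\hat\tau_e\ge\tau_e-d$ with high probability.

Put $\delta=1+c/n^\alpha$, and let $\Sigma^2$ and $\Sigma_e^2$ be the numerator and denominator in (8). Define
$$U=\sum_{t\le n}|\sigma_t\varepsilon_t|,\qquad Y=X_{\tau_e-1}+\sum_{j=\tau_e}^{\tau_f}\delta^{\tau_e-1-j}\sigma_j\varepsilon_j .$$
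Given the volatility path, $\mathbb EU\le\sqrt n\,\Sigma$, and $Y$ is Gaussian with variance at least $\Sigma_e^2$. So $U\le n\Sigma$ and $|Y|\ge\Sigma_e/n$ with high probability.

For $t\in[\tau_e,\tau_f]$ we have $|X_t-\delta^{t-\tau_e+1}Y|\le U$. Fix a small $\epsilon>0$. By (8), with high probability every $\tau\in[\tau_e+\epsilon n,\tau_f]$ satisfies
$$|X_{\tau-1}|\ge\delta^{\epsilon n}\Sigma_e/n-n\Sigma\ge n^4\Sigma .$$
Also, $S_\tau\ge(X_{\tau-1}-X_0)^2/2$, and $|X_j-\delta X_{j-1}|\le2U$ for all $j\le\tau_f$ when $n$ is large. The Cauchy–Schwarz inequality now gives
$$|\hat\delta_\tau-\delta|\le2\sqrt n\,U/\sqrt{S_\tau}=O(n^{-5/2}).$$
Thus $T_\tau=c\tau/n^\alpha+o(1)>x$ throughout this range. Since $d=o(n)$, we obtain $\hat\tau_e\le\tau_e+\epsilon n+1$ with high probability. ∎

### A.6 Proof of Theorem 4.3

Take $X_0=0$ and i.i.d. standard normal $\varepsilon_t$.

Parts 1 and 3 use successive blocks of dates, with zero volatility outside the blocks. The volatility in block $i$ is multiplied by a constant $A_i$. Call a block *good* if $\varepsilon_t\in[1,2]$ at each of its dates with nonzero volatility. Note that $\mathbb P(1\le Z\le2)>e^{-2}$.

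In both parts we show that a good block, *taken alone*, produces a path in an open, scale-invariant set on which an alarm occurs. This is enough, for the following reason. The paths of a good block form a compact set, so they remain in the open set under all sufficiently small perturbations. Choose the constants $A_i$ one after another. Take each so large that the contribution of earlier blocks, divided by $A_i$, is such a perturbation with probability at least $1-n^{-2}$. There are at most $n$ blocks, so the total error is at most $1/n$.

*Part 1.* Let $\ell=\lfloor n/(100x)\rfloor$ and $k_*=\lfloor\frac13\log x\rfloor$. Fill $[\max(\tau_0,n/2),n]$ with blocks of length $(k_*+1)\ell$. In a block starting at $s$, set $\sigma_{s+k\ell}=2^k$ for $0\le k\le k_*$, and zero otherwise.

Consider a good block alone, and a date $\tau\in[s+k\ell,\,s+(k+1)\ell)$ with $1\le k\le k_*$. On the stretch starting at $s+i\ell$, the path lies in $[0,2^{i+2}]$. Also, $\sum_{j\le\tau}X_{j-1}u_j\ge2^{k-1}2^k$. Hence
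$$M_\tau=\sum_{j\le\tau}X_{j-1}u_j-\bar X_\tau X_\tau\ge4^k\Big(\frac12-\frac{32\ell}\tau\Big),\qquad S_\tau\le22\,\ell\,4^k .$$
For large $n$, this gives $T_\tau\ge\tau/(44\ell)-2\ge\frac{100}{88}x-2>x$. A good block thus has $k_*\ell\sim n\log x/(300x)$ consecutive active dates, which is more than $d$.

The blocks are good independently, each with probability at least $e^{-2}x^{-2/3}$. Their number is of order $x/\log x$. So one of them is good with high probability.

*Part 2.* Use the Gaussian process of Appendix A.4 with $n_0=\tau_0-1$. After the first seed, $D_\tau\ne0$ almost surely. The inactive dates from $\tau_0$ onward are then exactly the dates of restarts.

With conditional probability at least an absolute constant $c_0>0$, a restart leads to an active date and the first push has $\xi\in[\frac12,2]$. For large $n$, such a trial lasts at least $2/(9\eta)-1\ge1/(9\eta)$ dates, where $\eta=(x+3)/n_0$. Hence $10x/r_0$ such trials exhaust the sample. By comparison with a binomial variable, at most $Cx$ trials begin by date $n$ with high probability, where $C=20/(c_0r_0)$.

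A spell of $k+1$ inactive dates requires $k$ consecutive restarts that fail immediately. The probability that such a sequence begins among the first $Cx$ restarts is at most $Cx(2/3)^k$. This tends to zero for $k=\lceil3\log x\rceil$, because $3\log(3/2)>1$.

*Part 3.* Choose $r_1$ with $\max(r_0,\rho)<r_1<1-\rho$. Fill $[r_1n,(1-\rho)n]$ with blocks of $k=\lfloor\frac14\log n\rfloor$ dates, with constant volatility inside each block. After the first good block, set the volatility to zero for the rest of the sample. Each block is good with probability at least $n^{-1/2}$, and the number of blocks is of order $n/\log n$. So a good block occurs with high probability.

Consider that block alone, with unit volatility. Let it end at date $s$, and put $Y=X_s\ge k$. For $\tau=s+j$ with $0\le j\le d$,
$$V_\tau\le2Y\le\frac{2Y^2}k,\qquad S_\tau\le(d+k)Y^2,\qquad M_\tau\ge Y^2\Big(\frac12-\frac1k-\frac{j+k}{s+j}\Big).$$
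We have $(j+k)/(s+j)\le\rho/(r_1+\rho)+o(1)$, and $\rho/(r_1+\rho)<1/2$. Thus $M_\tau\ge c_3Y^2$ for a constant $c_3>0$ and all large $n$. The residual sum of squares is at most $V_\tau$, so
$$T^*_\tau\ge\frac{\sqrt\tau\,M_\tau}{\sqrt{S_\tau V_\tau}}\ge c_3\sqrt{\frac{r_1nk}{2(d+k)}}>x$$
for large $n$, by the assumption on $x_n$. The conditions $M_\tau>0$ and $\tau M_\tau^2>x^2S_\tau V_\tau$ on $[s,s+d]$ define the required open, scale-invariant set. ∎
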